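# A Lyapunov-type convexity theorem for vector-valued robust stochastic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller with several objectives can gain from watching irrelevant noise before acting, because the noise serves as a lottery. When its law is known, the set of attainable expected losses becomes convex in the limit. We ask what replaces the convex hull in the vector-valued robust control problem of Cialenco and Kováčová. We consider $d$ nonnegative losses under the component-wise order. The stochastic factor takes $m$ values, and its conditional law is chosen at every step from a fixed finite set $P$ of strictly positive probability vectors.

When $P$ spans $\mathbb R^m$, a one-step inequality defines an exponent $r>1$ that governs the answer. However long the controller waits, the upper image stays inside the power-convex hull of order $r$ of the original value set. After $O(\log^2(2d))$ periods it contains a multiple of the hull of any order $s>r$, and the multiple does not depend on $d$. The worst-case loss relative to a public lottery with known odds is then of exact order $d^{1-1/r}$. The main tool is a sampling theorem: any finite lottery $\lambda$ can be imitated so that, under every model, each set $U$ of outcomes has probability at most $K\lambda(U)^{1/r}$, with $K$ depending only on $P$.

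**Keywords:** set-valued control; model uncertainty; multi-objective criteria; rectangularity; upper image; Lyapunov's convexity theorem; Santha–Vazirani sources.

**MSC2020:** Primary 90C39; Secondary 90C29, 93E20.

## 1 Introduction

In robust stochastic control the law of the driving noise is only known to belong to a family of models, and a strategy is judged by its worst expected loss. Cialenco and Kováčová [CK24] extended this approach to vector-valued losses. They measure the worst case by an ideal point supremum, which for the component-wise order lets each objective face its own worst model. For rectangular families, in the sense of [Sha16], they prove a Bellman equation for the set of all attainable loss vectors and for the associated upper image. Set-valued Bellman equations without model uncertainty are studied, for instance, in [KR21, FKNR26].

This Bellman operator has a feature that the scalar one lacks: it acts nontrivially in a period in which the state does not move and no decision is taken. The factor observed in such a period can be used to choose among strategies that favor different objectives. Without model uncertainty, iterating the operator produces the convex hull in the limit. This is a discrete relative of Lyapunov's theorem [Lya40] and of the purification results in [DWW51, FP02]. We ask what the iteration produces under model uncertainty. The answer says how far non-randomized controls can replace lotteries, and which scalarizations profit from delay.

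The closest earlier work comes from theoretical computer science. A rectangular family with the same finite set of one-step laws at every node is known there as a generalized Santha–Vazirani source. Santha and Vazirani [SV86] showed that an ambiguous coin cannot produce a nearly fair bit; see [GP19] for the related question of condensing such coins. Beigi, Etesami and Gohari [BEG17] proved that, for strictly positive one-step laws, a nearly fair bit can be produced exactly when these laws do not span $\mathbb R^m$. The classification of extractable sources was completed in [BBEG17]. These results decide when convexity is recovered. They do not describe the spanning case, which includes every binomial tree with two distinct one-step laws. The condensers of [DMOZ23, GLZ24] give outputs with a small entropy deficiency, up to a small error. They do not determine the best trade-off for a given set of one-step laws. We are not aware of an earlier treatment of the control problem.

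Throughout, the factor takes $m$ values, and its one-step laws form a fixed finite set $P$ of strictly positive vectors. Losses are nonnegative and ordered component-wise. Our **first** contribution is the exponent $r$. It is the largest order of an $L^s$ norm dominated by the one-step worst-case expectation, and it exceeds one exactly when $P$ spans $\mathbb R^m$.

The **second**, and main, contribution is a sampling theorem for the spanning case, Theorem 3.4. Every finite lottery $\lambda$ can be imitated by a function $\xi$ of the factor such that
$$\mathbb Q_\theta(\xi\in U)\le K\lambda(U)^{1/r}$$
for all models $\theta$ and all sets $U$ at once. The power $1/r$ is optimal by Theorem 3.1, and it is attained without a logarithmic loss.

**Third**, in the same case we enclose the upper image between power-convex hulls (Theorem 4.1). We deduce that, after a long enough wait, giving up lotteries costs a factor of exact order $d^{1-1/r}$ in the worst case. We also show that power-sum scalarizations of order $s$ never profit from waiting if and only if $s\le r$ (Corollary 4.2).

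Section 2 introduces the model and the exponent. Section 3 proves the two bounds on imitating lotteries, and Section 4 applies them to the upper image. Section 5 computes $r$ in examples.

Two questions remain open. The inner bound at the order $s=r$ carries a factor $(\log 2d)^{1-1/r}$, and we do not know whether it is needed. Also, $\xi$ is obtained by the probabilistic method, and an explicit construction would be of interest.

## 2 Preliminaries

Fix $m\ge2$ and write $[m]=\{1,\dots,m\}$. Let $P\subset\mathbb R^m$ be a nonempty finite set of probability vectors with strictly positive entries, and put $\bar p=\max_{p\in P,\,j}p_j<1$. The observed factor $Z_1,Z_2,\dots$ takes values in $[m]$ and generates the filtration.

A *model* $\theta$ assigns to each history $w$ a vector $\theta(w)\in P$, the conditional law of the next outcome. On any finite horizon the models form a finite rectangular family $\Theta$, with laws $\mathbb Q_\theta$ and expectations $\mathbb E^\theta$. Put
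$$\rho(y)=\max_{p\in P}\langle p,y\rangle,\qquad \mathcal E[X]=\max_{\theta\in\Theta}\mathbb E^\theta[X],\qquad \overline{\mathbb P}(B)=\mathcal E[1_B].$$
For $X:[m]^n\to\mathbb R$, the number $\mathcal E[X]$ is the value at the root of the backward recursion
$$X_w=\rho(X_{w1},\dots,X_{wm}).\tag{2.1}$$
Under any model, the conditional law of the future given a history is again the law of a model. Constants depend only on $P$ unless stated otherwise.

### 2.1 Value function with a waiting period

Consider a control problem as in [CK24, Section 4], driven by $Z$, with terminal loss $\ell(S_T^\varphi)\in\mathbb R^d_+$. The ideal point supremum of its expected losses has coordinates $\mathcal E[\ell_i(S_T^\varphi)]$. Let $A\subset\mathbb R^d_+$ be the set of these vectors over all admissible strategies $\varphi$, that is, the value function at the initial state. We assume that $A$ is nonempty and compact. Every such set occurs, for example when the only decision is to pick a point of $A$.

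Now postpone the problem by $n$ periods, during which the state is frozen and $Z$ is observed. A strategy selects one of the original strategies for each history of length $n$. By (2.1), or by the Bellman equation [CK24, Theorem 3.8], the value function and the upper image become
$$\mathcal V^{(n)}(A)=\big\{(\mathcal E[X_1],\dots,\mathcal E[X_d]):\ X:[m]^n\to A\big\},\qquad \mathcal P^{(n)}(A)=\mathcal V^{(n)}(A)+\mathbb R^d_+.$$
These sets increase with $n$. Our benchmark is a public lottery with known odds, drawn before the start, on whose outcome the model may depend. It yields the value set $\operatorname{conv}A$.

**Definition 2.1.** For $s\ge1$, the *power-convex hull* $\operatorname{co}_s(A)$ is the set of $z\in\mathbb R^d_+$ for which some finitely supported probability $\lambda$ on $A$ satisfies
$$\sum_x\lambda(x)\,x_i^s\le z_i^s,\qquad i=1,\dots,d.$$

By Carathéodory's theorem, $\lambda$ can be chosen with at most $d+1$ atoms. The hulls decrease in $s$, and $\operatorname{co}_1(A)=\operatorname{conv}A+\mathbb R^d_+$. For the set $E_d$ of the $d$ unit vectors,
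$$\operatorname{co}_s(E_d)=\Big\{z\in\mathbb R^d_+:\ \sum_i z_i^s\ge1\Big\}.\tag{2.2}$$

### 2.2 The exponent of a family of models

For a probability vector $\mu$ and $y\in\mathbb R^m_+$, write $\|y\|_{s,\mu}=(\sum_j\mu_jy_j^s)^{1/s}$.

**Definition 2.2.** The *exponent* $r=r(P)$ is the supremum of those $s\ge1$ for which some probability vector $\mu$ satisfies
$$\|y\|_{s,\mu}\le\rho(y)\qquad\text{for all }y\in\mathbb R^m_+.\tag{2.3}$$

By convexity it suffices to check $\|y\|_{s,\mu}\le1$ at the vertices of the polytope $\mathcal D=\{y\ge0:\rho(y)\le1\}$. For fixed $s$, this is a finite system of linear inequalities in $\mu$.

**Lemma 2.3.**

(a) *The exponent is finite and attained. Every $\mu$ satisfying (2.3) belongs to $\operatorname{conv}P$.*

(b) *We have $r>1$ if and only if $P$ spans $\mathbb R^m$.*

*Proof.* (a) For $s=1$ any $\mu\in P$ works. Testing (2.3) on unit vectors gives $\mu_j\le\bar p^{\,s}$, so $1\le m\bar p^{\,s}$. Hence $r<\infty$, and the supremum is attained by compactness. Next, (2.3) implies $\langle\mu,y\rangle\le\rho(y)$ for $y\ge0$. Adding constants extends this to all $y$, so $\mu\in\operatorname{conv}P$.

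(b) Suppose that $\psi\ne0$ is orthogonal to $P$. For small $\varepsilon>0$, the vector $y=\mathbf 1+\varepsilon\psi$ is nonnegative and nonconstant. For $\mu\in\operatorname{conv}P$ and $s>1$ we then have $\rho(y)=1=\langle\mu,y\rangle<\|y\|_{s,\mu}$. Thus $r=1$.

Suppose that $P$ spans $\mathbb R^m$, and let $\mu$ be the average of its elements. There is $c\in(0,1)$ such that $(1-c)\mu+ce_j\in\operatorname{conv}P$ for all $j$. Let $y\ge0$ satisfy $\langle\mu,y\rangle=1$, and put $u=\max_jy_j$. Since $\|y\|_{1+c,\mu}\ge1$,
$$\|y\|_{1+c,\mu}\le\sum_j\mu_jy_j^{1+c}\le u^c\le1-c+cu\le\rho(y).$$
By homogeneity, $r\ge1+c$. ∎

We regard $y\in\mathcal D$ as a *bet*: capital is multiplied by $y_j$ if the next outcome is $j$. No model gives such a bet a positive expected gain. The next lemma provides a random bet that preserves, on average, the $r$-th power of the capital for each outcome. Its randomness is auxiliary and unrelated to $Z$. We denote the corresponding probability and expectation by $\mathsf P$ and $\mathsf E$.

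**Lemma 2.4.** *There is a random vector $Y$ with finitely many values in $\mathcal D$, not almost surely equal to $\mathbf 1$, such that $\mathsf E[Y_j^r]=1$ for all $j$.*

*Proof.* Let $\mathcal Y$ be the set of vertices of $\mathcal D$ other than $\mathbf 1$, and let $s>r$. For every $\mu$, the maximum of the convex function $\sum_j\mu_jy_j^s$ over $\mathcal D$ exceeds one, so it is attained in $\mathcal Y$. The minimax theorem for matrix games gives a law on $\mathcal Y$ under which $y_j^s$ has mean at least one for every $j$.

Let $s\downarrow r$ and pass to a convergent subsequence of these laws. We obtain a $\mathcal Y$-valued $Y'$ with $\mathsf E[(Y'_j)^r]\ge1$ for all $j$. Set $Y_j=Y_j'/\mathsf E[(Y'_j)^r]^{1/r}$. Then $0\le Y\le Y'$, so $Y\in\mathcal D$.

If $Y=\mathbf 1$ almost surely, then $Y'\ge\mathbf 1$ and $Y'\ne\mathbf 1$. As the vectors in $P$ are strictly positive, this gives $\rho(Y')>1$, a contradiction. ∎

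## 3 Lotteries under model uncertainty

### 3.1 The lower bound

The obstruction follows by induction along the tree, as do the impossibility results in [BEG17, BBEG17].

**Theorem 3.1.** *Let $\mu$ satisfy (2.3) with $s=r$. For every $X:[m]^n\to\mathbb R_+$,*
$$\mathcal E[X]^r\ge\mathbb E^{\mu^{\otimes n}}[X^r].$$
*In particular, every $\xi:[m]^n\to[N]$ satisfies $\sum_{i=1}^N\overline{\mathbb P}(\xi=i)^r\ge1$.*

*Proof.* By (2.1) and (2.3), $X_w^r\ge\sum_j\mu_jX_{wj}^r$ at every node. Iterating gives the first claim. For the second, apply it to the indicators of $\{\xi=i\}$ and sum over $i$. ∎

### 3.2 A system of gamblers

To prove a converse, we give each outcome of the lottery a group of gamblers, and we select the group of a gambler who becomes rich. Bounding upper probabilities by capital processes is classical [ShV01]. A martingale of weights on the outputs is used in the extractor of [BBEG17].

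When $P$ spans $\mathbb R^m$, no nontrivial bet is fair under all models, and we preserve the sum of the $r$-th powers of the capitals instead. Gamblers pause whenever they are above a slowly rising threshold. This makes the fluctuations at different scales summable.

In this subsection we use only the following hypothesis on a number $r>1$ and a random vector $Y\ge0$ with finitely many values:
$$\rho(Y)\le1,\qquad \mathsf E[Y_j^r]=1\ \text{ for all }j,\qquad \kappa:=\max_j\mathsf E[Y_j]<1.\tag{3.1}$$
Let $\beta$ be an upper bound for all $Y_j$. Choose $q>1$ and then $\varepsilon\in(0,1]$ such that
$$\bar p\,q^{r-1}\le1,\qquad(1+\varepsilon)\kappa q^r\le1,\qquad \varepsilon\le\frac{q-1}2.$$
Fix a horizon $n$, and for $0\le t\le n$ put
$$a=\frac{q^r-1}{q-1},\qquad D=2a\beta^r+q^r\beta,\qquad b=\frac D\varepsilon,\qquad h_t=q^{t-n},\qquad b_t=b\,h_t^{r-1}.$$

Take finitely many gamblers. To each gambler $k$ and each history $w$ of length less than $n$, attach an independent copy $Y^{k,w}$ of $Y$. The capitals start at $V_0^k=h_0$. With $w=(Z_1,\dots,Z_t)$, they evolve by
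$$V^k_{t+1}=\begin{cases}V^k_t\,Y^{k,w}_{Z_{t+1}}&\text{if }V^k_t\le h_t,\\[2pt] V^k_t&\text{if }V^k_t>h_t.\end{cases}\tag{3.2}$$
For every realization of the bets, each $V^k$ is a nonnegative supermartingale under every model.

For a bounded auxiliary random variable $W$ and $\sigma>0$, let $R_\sigma(W)=\sigma\log\mathsf E[e^{W/\sigma}]$. This functional is monotone in $W$, nonincreasing in $\sigma$, and additive over independent summands. It also has the tower property under conditioning. We need three further facts.

**(R1)** $R_\sigma(\max_{i\le l}W_i)\le\max_iR_\sigma(W_i)+\sigma\log l$.

**(R2)** If $W_1,\dots,W_m$ are independent and $\sigma\ge\bar p\,\sigma'$, then
$$R_\sigma\big(\rho(W_1,\dots,W_m)\big)\le\max_jR_{\sigma'}(W_j)+\sigma\log|P|.$$

**(R3)** If $0\le W\le\delta\sigma$ with $\delta\le1$, then $R_\sigma(\pm W)\le(\pm1+\delta)\,\mathsf E[W]$.

For (R1), bound a maximum of exponentials by their sum. For (R2), apply (R1) to the maximum over $p\in P$. Then use independence together with
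$$R_\sigma(p_jW_j)=p_jR_{\sigma/p_j}(W_j)\le p_jR_{\sigma'}(W_j).$$
For (R3), use $e^u\le1+u+u^2$ for $|u|\le1$, and $\log(1+u)\le u$.

For $v\ge0$ define
$$g_t^+(v)=a(2-h_t)\,v^r+h_t^r\,v,\qquad g_t^-(v)=-\tfrac12(1+h_t)\,v^r.$$

**Lemma 3.2.** *Fix $t<n$, $j\in[m]$ and $v\ge0$. Let $v'=vY_j$ if $v\le h_t$, and $v'=v$ otherwise. Then*
$$R_{b_t}\big(g_{t+1}^\pm(v')\big)\le g^\pm_t(v).$$

*Proof.* Let $v>h_t$. Then $v'$ is deterministic, and the claim for $g^-$ is immediate. Since $h_t^rv\le h_tv^r$,
$$g^+_{t+1}(v)-g_t^+(v)=(q^r-1)\,(h_t^rv-h_tv^r)\le0.$$

Let $v\le h_t$. As $a\ge1$ and $h_t\le1$, both $g_{t+1}^+(v')$ and $-g_{t+1}^-(v')$ lie between $0$ and $Dh_t^r=\varepsilon h_tb_t$. By (R3) and (3.1),
$$\begin{aligned}R_{b_t}\big(g_{t+1}^+(v')\big)&\le(1+\varepsilon h_t)\big(a(2-qh_t)v^r+\kappa q^rh_t^rv\big)\\&\le a(2-qh_t+2\varepsilon h_t)v^r+h_t^rv\ \le\ g_t^+(v).\end{aligned}$$
In the same way,
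$$R_{b_t}\big(g_{t+1}^-(v')\big)\le-\tfrac12(1-\varepsilon h_t)(1+qh_t)v^r\le-\tfrac12(1+qh_t-2\varepsilon h_t)v^r\le g_t^-(v).\qquad∎$$

In the next lemma, $\mathcal E$ is evaluated after the bets have been drawn. The worst model may therefore depend on all of them.

**Lemma 3.3.** *There is $C\ge1$, depending only on $P$, $r$ and $Y$, with the following property. Let $I$ be a set of gamblers, let $M_I=|I|h_0^r$, and let $0\le\tau\le n$. The inequality*
$$\mathcal E\Big[\sum_{k\in I}V^k_\tau\Big]\le C\big(M_Ih_\tau^{1-r}+h_\tau\big)\tag{3.3}$$
*fails with $\mathsf P$-probability at most $\exp(-q^{(r-1)\tau})$. The inequality*
$$\mathcal E\Big[\Big(\tfrac12M_I-\sum_{k\in I}(V_n^k)^r\Big)^+\Big]\le C\tag{3.4}$$
*fails with $\mathsf P$-probability at most $\exp(-q^{(r-1)n})$.*

*Proof.* Dividing all capitals and thresholds by $h_\tau$ turns the first $\tau$ steps into the system with horizon $\tau$. We may therefore assume that $\tau=n$, so that $h_\tau=1$.

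Let $(g,c)$ be either $(g^+,0)$ or $(g^-,M_I/2)$. For $\mathbf v\in\mathbb R^I_+$ set
$$G_t(\mathbf v)=\Big(c+\sum_{k\in I}g_t(v_k)\Big)^+.$$
For a history $w$ of length $t$, start (3.2) at $w$ from the capitals $\mathbf v$. Let $F_w(\mathbf v)$ be the worst-case conditional expectation at $w$ of $G_n$, evaluated at the final capitals. This random variable depends only on the bets attached to $w$ and its extensions. With $L=\log((m+1)|P|)$, we claim that
$$R_{b_t}\big(F_w(\mathbf v)\big)\le G_t(\mathbf v)+L\sum_{u=t}^{n-1}b_u.\tag{3.5}$$

For $t=n$ this is an equality. Let $t<n$, and assume (3.5) at time $t+1$. Denote by $\mathbf v^j$ the capitals after outcome $j$. Then
$$F_w(\mathbf v)=\rho\big(F_{w1}(\mathbf v^1),\dots,F_{wm}(\mathbf v^m)\big).$$
Condition on the bets attached to $w$. The vectors $\mathbf v^j$ are then fixed. The $m$ arguments of $\rho$ are independent, because they depend on disjoint subtrees. Moreover, $b_t=q^{1-r}b_{t+1}\ge\bar p\,b_{t+1}$. Hence (R2), the induction hypothesis and the tower property give
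$$R_{b_t}\big(F_w(\mathbf v)\big)\le R_{b_t}\Big(\max_jG_{t+1}(\mathbf v^j)\Big)+b_t\log|P|+L\sum_{u=t+1}^{n-1}b_u.$$
The variable $\max_jG_{t+1}(\mathbf v^j)$ is the maximum of $0$ and the $m$ variables $c+\sum_kg_{t+1}(v^j_k)$. The gamblers' bets are independent. So by Lemma 3.2, each of these $m+1$ variables has $R_{b_t}$ at most $G_t(\mathbf v)$. Now (R1) proves (3.5).

Let $F$ be the variable at the root, with all capitals equal to $h_0$, and write $G_0$ for $G_0(h_0\mathbf 1)$. We have $\sum_{u<n}b_u\le b/(q^{r-1}-1)$. Markov's inequality for $e^{F/b_0}$ yields
$$\mathsf P\Big(F>G_0+\frac{Lb}{q^{r-1}-1}+b\Big)\le e^{-b/b_0}=\exp\big(-q^{(r-1)n}\big).$$
For $g^+$ we have $G_0\le(2a+1)M_I$ and $G_n(\mathbf v)\ge\sum_kv_k$, which gives (3.3). For $g^-$ we have $G_0=0$, and $F$ is the left side of (3.4). ∎

### 3.3 The sampling theorem

**Theorem 3.4.** *Assume that $P$ spans $\mathbb R^m$. There is $K=K(P)$ with the following property. Let $\lambda$ be a probability on $[N]$ with $\lambda(i)\ge\eta>0$ for all $i$, and let $n\ge K\log^2(2/\eta)$. Then there is a map $\xi:[m]^n\to[N]$ such that*
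$$\overline{\mathbb P}(\xi\in U)\le K\,\lambda(U)^{1/r}\qquad\text{for all }U\subseteq[N].$$

*Proof.* By Lemma 2.3, $r>1$. Extra periods can be ignored, so it suffices to construct $\xi$ on some horizon of length $O(\log^2(2/\eta))$. The first three steps assume (3.1), and the fourth removes this assumption.

*Step 1: choosing the bets.* Run (3.2) with the least horizon $n\ge1$ such that
$$q^n\ge\eta^{-1/r-1/(r-1)}.$$
Then $n=O(\log(2/\eta))$ and $h_0^r\le\eta$. Put $\Lambda=16C$, and give the label $i$ to $\lceil\Lambda\lambda(i)h_0^{-r}\rceil$ gamblers. For nonempty $U\subseteq[N]$, let $I(U)$ be the set of gamblers with label in $U$. Then
$$\Lambda\lambda(U)\le M_{I(U)}\le2\Lambda\lambda(U).$$

Let $\tau=\tau(U)$ be the least time with $h_\tau\ge\lambda(U)^{1/r}$. Then $h_\tau\le q\lambda(U)^{1/r}$, and
$$q^{(r-1)\tau}=(h_\tau q^n)^{r-1}\ge1/\eta\ge N.$$
Consider (3.3) for all pairs $(I(U),\tau(U))$, and (3.4) for the set of all gamblers. These are $2^N$ inequalities, and each fails with probability at most $e^{-N}$. Hence some realization of the bets satisfies all of them. Fix one. From now on the capitals are functions of $Z$ alone.

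By the supermartingale property and (3.3), with $C_1=C(2\Lambda+q)$,
$$\mathcal E\Big[\sum_{k\in I(U)}V_n^k\Big]\le\mathcal E\Big[\sum_{k\in I(U)}V^k_{\tau(U)}\Big]\le C_1\lambda(U)^{1/r}.\tag{3.6}$$

*Step 2: one round.* Apply Markov's inequality to (3.6) with $U=[N]$, and to (3.4). This gives
$$\overline{\mathbb P}\Big(\sum_kV_n^k>4C_1\Big)\le\frac14,\qquad \overline{\mathbb P}\Big(\sum_k(V_n^k)^r<\frac\Lambda4\Big)\le\frac{4C}\Lambda=\frac14.$$
Define $c_1>0$ by $c_1^{r-1}=\Lambda/(16C_1)$. Outside the two events above,
$$\max_k(V_n^k)^{r-1}\ge\frac{\sum_k(V_n^k)^r}{\sum_kV_n^k}\ge c_1^{r-1}.$$
Call the round successful if some $V_n^k\ge c_1$. In that case, output the label of the first such gambler in a fixed order. Under every model the round fails with probability at most $1/2$. By (3.6), it outputs a label in $U$ with probability at most $(C_1/c_1)\lambda(U)^{1/r}$.

*Step 3: repetition.* Play $l=\lceil\log_2(2/\eta)\rceil$ rounds on consecutive blocks of periods. Let $\xi$ be the output of the first successful round, or the label $1$ if all rounds fail. The bounds of Step 2 hold conditionally on earlier blocks. For nonempty $U$ we have $2^{-l}\le\eta\le\lambda(U)^{1/r}$, so
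$$\overline{\mathbb P}(\xi\in U)\le\sum_{i\ge0}2^{-i}\,\frac{C_1}{c_1}\lambda(U)^{1/r}+2^{-l}\le\Big(\frac{2C_1}{c_1}+1\Big)\lambda(U)^{1/r}.$$
The total number of periods is $O(\log^2(2/\eta))$.

*Step 4: outcomes on which nobody bets.* Take $Y$ from Lemma 2.4. Let $J\ne\emptyset$ be the set of $j$ for which $Y_j$ is not almost surely one. For $j\in J$ the variable $Y_j$ is nonconstant, so $\mathsf E[Y_j]<1$ by Jensen's inequality. Also $Y_j>1$ with positive probability, and on that event $\rho(Y)\le1$ forces another coordinate below one. Thus $|J|\ge2$.

Let $P'=\{p(\cdot\mid J):p\in P\}$. Since $Y_j=1$ outside $J$, we have $\sum_{j\in J}p_jY_j\le p(J)$ for all $p\in P$. Therefore $(Y_j)_{j\in J}$ satisfies (3.1) for $P'$, with the same $r$. Steps 1–3 give a map $\xi':J^{n'}\to[N]$ with the required bound for $P'$, with some constant $K'$. Here $\log_2(1/\eta)\le n'=O(\log^2(2/\eta))$.

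Put $\pi=\min_{p\in P}p(J)$, and observe $n''=\lceil3n'/\pi\rceil$ periods. Let $\nu$ be the number of outcomes that fall in $J$. If $\nu\ge n'$, let $\xi$ be $\xi'$ applied to the first $n'$ of them. Otherwise let $\xi=1$. Under every model $\mathbb E^\theta[2^{-\nu}]\le(1-\pi/2)^{n''}\le4^{-n'}$, so
$$\overline{\mathbb P}(\nu<n')\le2^{-n'}\le\eta.$$

Run the recursion (2.1) for $P'$ and the indicator of $\{\xi'\in U\}$. Evaluate it at the word formed by the outcomes in $J$ seen so far, stopped at length $n'$. This process does not move on outcomes outside $J$, so it is a nonnegative supermartingale under every model for $P$. For nonempty $U$ it follows that
$$\overline{\mathbb P}(\xi\in U)\le K'\lambda(U)^{1/r}+\eta\le(K'+1)\lambda(U)^{1/r}.\qquad∎$$

**Remark 3.5.** Theorems 3.1 and 3.4 also identify the critical Rényi order $r/(r-1)$ for condensing the source. Let $\lambda$ be uniform on $[N]$. Under any model, the $k$-th largest probability $\pi_k$ of $\xi$ satisfies $k\pi_k\le K(k/N)^{1/r}$. Hence $\sum_k\pi_k^\alpha=O(N^{1-\alpha})$ for each $1<\alpha<r/(r-1)$, so the Rényi entropy of order $\alpha$ is $\log N-O(1)$. For $\alpha>r/(r-1)$ no map achieves this, because some label has probability at least $N^{-1/r}$ under some model.

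## 4 The upper image under the component-wise partial order

For $s\ge1$ put
$$\gamma_s(d)=\begin{cases}1&\text{if }s>r,\\ (\log 2d)^{1-1/r}&\text{if }s=r,\\ d^{1/s-1/r}&\text{if }s<r.\end{cases}$$

**Theorem 4.1.** *Assume that $P$ spans $\mathbb R^m$. There are constants $K_0=K_0(P)$ and $K_s=K_s(P)$, $s\ge1$, such that for every $d$, every nonempty compact $A\subset\mathbb R^d_+$ and every $n\ge K_0\log^2(2d)$,*
$$K_s\,\gamma_s(d)\,\operatorname{co}_s(A)\ \subseteq\ \mathcal P^{(n)}(A)\ \subseteq\ \operatorname{co}_r(A).$$
*The second inclusion holds for every $n$ and does not need the spanning assumption.*

*Proof.* Given $X:[m]^n\to A$, let $\lambda$ be its law under $\mu^{\otimes n}$. Theorem 3.1 gives $\sum_x\lambda(x)x_i^r\le\mathcal E[X_i]^r$ for each $i$. This proves the second inclusion.

For the first, let $z\in\operatorname{co}_s(A)$, and take $\lambda$ as in Definition 2.1 with at most $d+1$ atoms. Discard the atoms of weight below $1/(4(d+1))$. Also discard those with $x_i^s>4d\,z_i^s$ for some $i$. Each of the two groups has weight at most $1/4$, the second by Markov's inequality.

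The normalized remainder $\lambda'$ satisfies $\lambda'\le2\lambda$, and its atoms have weight at least $1/(8d)$. For a suitable $K_0$, Theorem 3.4 gives a map $X$ from $[m]^n$ to the support of $\lambda'$ such that $\overline{\mathbb P}(X\in U)\le K\lambda'(U)^{1/r}$ for all $U$.

If $z_i=0$, then $X_i=0$. Otherwise put $u_d=(4d)^{1/s}$ and $f(u)=\lambda'(x_i>uz_i)$. Since $X_i\le u_dz_i$,
$$\frac{\mathcal E[X_i]}{z_i}\le1+\int_1^{u_d}\overline{\mathbb P}(X_i>uz_i)\,du\le1+K\int_1^{u_d}f(u)^{1/r}\,du.$$
For $s\ne r$, the bound $f(u)\le2u^{-s}$ shows that the right side is at most $K_s\gamma_s(d)$. For $s=r$, Hölder's inequality gives
$$\int_1^{u_d}f(u)^{1/r}du\le\Big(\int_0^\infty u^{r-1}f(u)\,du\Big)^{1/r}(\log u_d)^{1-1/r}\le\Big(\frac2r\Big)^{1/r}(\log4d)^{1-1/r}.$$
In all cases $\mathcal E[X_i]\le K_s\gamma_s(d)z_i$ for every $i$, as required. ∎

Let $\Gamma_n(d)$ be the infimum of those $\gamma>0$ for which $\gamma\operatorname{conv}A\subseteq\mathcal P^{(n)}(A)$ for all nonempty compact $A\subset\mathbb R^d_+$. It measures the worst-case cost of replacing a lottery by $n$ periods of observation.

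**Corollary 4.2.** *Assume that $P$ spans $\mathbb R^m$.*

(a) *We have $\Gamma_n(d)\ge d^{1-1/r}$ for all $n$, and $\Gamma_n(d)\le K_1d^{1-1/r}$ for $n\ge K_0\log^2(2d)$.*

(b) *Let $s\ge1$. The identity*
$$\min_{z\in\mathcal P^{(n)}(A)}\sum_iw_iz_i^s=\min_{x\in A}\sum_iw_ix_i^s$$
*holds for all $n$, $d$, $A$ and $w\in\mathbb R^d_+$ if and only if $s\le r$. For $s>r$, the ratio of the left side to the right side can be arbitrarily small.*

*Proof.* (a) The upper bound is Theorem 4.1 with $s=1$. For the lower bound, note that $\mathbf 1/d\in\operatorname{conv}E_d$. If $\gamma\mathbf 1/d\in\mathcal P^{(n)}(E_d)$, then Theorem 4.1 and (2.2) give $d(\gamma/d)^r\ge1$.

(b) For $s\le r$ we have $A\subseteq\mathcal P^{(n)}(A)\subseteq\operatorname{co}_s(A)$. By Definition 2.1, the criterion has the same minimum over $\operatorname{co}_s(A)$ as over $A$.

For $s>r$, take $A=E_d$ and $w=\mathbf 1$. Theorem 3.4 with uniform $\lambda$ gives $Kd^{-1/r}\mathbf 1\in\mathcal P^{(n)}(E_d)$ for large $n$. The left side is then at most $K^sd^{1-s/r}$, which tends to zero as $d\to\infty$. The right side equals one. ∎

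The same test set $E_d$ shows that the order of $\gamma_s(d)$ is optimal for every $s<r$. Part (b) shows that the outer hull in Theorem 4.1 cannot be replaced by one of higher order, even up to a constant factor.

The remaining case is a direct consequence of known results.

**Proposition 4.3.** *If $P$ does not span $\mathbb R^m$, then $\operatorname{cl}\bigcup_n\mathcal P^{(n)}(A)=\operatorname{conv}A+\mathbb R^d_+$.*

*Proof.* The right side is closed, and it contains every $\mathcal P^{(n)}(A)$ by Theorem 4.1.

For the converse we use [BBEG17, Theorem 2], which extends [BEG17]. It states the following. Suppose that some function on $[m]$ has mean zero and positive variance under every $p\in P$. Then for all $l$ and $\delta>0$ there are $n$ and a map $[m]^n\to\{0,1\}^l$ whose law, under every model, is within $\delta$ of uniform in total variation.

A nonzero vector orthogonal to $P$ is such a function. Hence every lottery on $A$ with finitely many dyadic weights can be approximated uniformly over the models. The means of these lotteries are dense in $\operatorname{conv}A$. ∎

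**Remark 4.4.** In [CK24, Lemma 2.6], ideal point suprema are shown to exist when the dual of the ordering cone is generated by $k$ linearly independent vectors. Pairing the loss with these vectors turns such a preorder into the component-wise order on $\mathbb R^k$. For losses taking values in the cone, the results above hold in these coordinates, with $k$ in place of $d$.

## 5 Examples

In the first two examples, $\rho(y)=\int_0^\infty\rho(1_{\{y>u\}})\,du$ for all $y\ge0$. By the triangle inequality, it then suffices to check (2.3) on indicator vectors.

**Example 5.1 (Binomial tree).** Let the probability of an up move be $p_-$ or $p_+$, where $0<p_-<p_+<1$. Condition (2.3) reads $\mu_1\le p_+^s$ and $\mu_2\le(1-p_-)^s$. Hence $r$ is the root of
$$p_+^{\,r}+(1-p_-)^r=1.$$
The two steps of [CK24, Example 5.1] use the pairs $\{1/4,1/2\}$ and $\{1/2,3/4\}$. Repeating either pair leads to $(1/2)^r+(3/4)^r=1$, so $r\approx1.507$. After the waiting period, the cost of giving up lotteries grows approximately like $d^{0.336}$.

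For instance, suppose that a unit loss must be charged to one of eight portfolios. A fair lottery gives each portfolio an expected loss of $1/8$. Since $r>3/2$, every rule based on the factor leaves some portfolio with a worst-case expected loss of at least $8^{-1/r}>1/4$. This holds however long the factor is observed.

**Example 5.2 (Contamination).** Let $0<\delta<1$ and
$$P=\Big\{\frac{1-\delta}{m}\mathbf 1+\delta e_j:\ j\in[m]\Big\}.$$
The vectors $\mu$ satisfying (2.3) form a convex, permutation-invariant set, so we may take $\mu$ uniform. The condition becomes
$$(k/m)^{1/s}\le\delta+(1-\delta)k/m,\qquad 1\le k<m.$$
The function $t\mapsto\log(\delta+(1-\delta)e^t)$ is convex and vanishes at zero. The binding case is therefore $k=m-1$, and
$$\frac1r=\frac{\log\big(1-(1-\delta)/m\big)}{\log(1-1/m)}.$$
As $m\to\infty$, the power $1-1/r$ in Corollary 4.2(a) tends to the contamination level $\delta$.

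Here the bet of Lemma 2.4 is placed *against* one random outcome. Bets that stake everything *on* one outcome satisfy $\mathsf E[Y_j^s]\ge1$ for all $j$ only if $s\ge\log m/\log(1/\bar p)$. That threshold is unbounded in $m$, so the choice of bets is essential.

**Example 5.3 (Independent factors).** Let $P$ span $\mathbb R^m$, and let $\Theta^0$ consist of the i.i.d. models $p^{\otimes n}$, $p\in P$. Consider the problem of picking a point of $E_d$ after $n$ observations.

Under each of these models the pairs $(1,2)$ and $(2,1)$ are equally likely, so von Neumann's procedure [vN51] produces fair bits. The smallest attainable value of the largest worst-case loss therefore tends to $1/d$ as $n\to\infty$.

The backward recursion of [CK24, Section 3.1] uses only the one-step laws. It returns $\mathcal V^{(n)}(E_d)$, where the largest coordinate is always at least $d^{-1/r}$. By Theorem 3.4, it can be made at most $Kd^{-1/r}$ for large $n$. Thus, for this non-rectangular family and long horizons, the recursion in the weak Bellman principle overstates the optimal loss by a factor of exact order $d^{1-1/r}$. With a single objective, the same waiting problem has no gap.
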